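# Medians and Semiseparable Matrices: A Volume Proof for the Spline Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The spline kernel of order $p\ge 1$ has a closed form with $p$ terms, which makes it a $p$-semiseparable function. We prove this formula without evaluating an integral. When one argument is continued to negative values, the two sides become, up to a common sign, the volume of one and the same set: the increasing $(2p-1)$-tuples in an interval whose median is positive. We also give a short proof of the generator formula for the inverse Cholesky factor of a positive definite semiseparable-plus-diagonal matrix with nonsingular diagonal term. Both formulas are known, and our contribution is the proofs.

## 1 Introduction

Smoothing splines are a standard tool for fitting a curve to noisy data. Given $y\in\mathbf R^n$, points $0<x_1<\dots<x_n<1$, a weight $\lambda>0$, and an integer $1\le p\le n$, one solves

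$$\text{minimize}\quad \frac1n\sum_{i=1}^n (y_i-f(x_i))^2+\lambda\int_0^1|f^{(p)}(x)|^2\,dx .$$

The minimizer is a polynomial of degree less than $p$ plus a linear combination of the functions $\kappa_p(x_i,\cdot)$, where $\kappa_p$ is the spline kernel [11]. Andersen & Chen [1] used a closed form for $\kappa_p$ to show that this kernel is $p$-semiseparable, and they built algorithms with cost linear in $n$ on that structure.

Our purpose is to replace the calculations behind the closed form by one observation:

> The median of $2p-1$ numbers is positive exactly when at least $p$ of them are positive.

Describing this event by the position of the median gives the integral that defines the kernel. Describing it by the number of positive entries gives the $p$ terms of the closed form. The argument needs no integration by parts, binomial expansion, beta function, or induction.

Section 2 fixes the notation and compares the argument with earlier ones. In section 3, we prove the closed form [1, Thm. 1] for every $p\ge1$ and deduce its two corollaries. In section 4, we give a short proof of the other theorem of that paper [1, Thm. 2], which describes the inverse Cholesky factor when a positive diagonal is added to a positive semidefinite semiseparable matrix. Section 5 concludes.

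## 2 Background and related work

### 2.1 Notation

For an integer $m\ge0$, let $\pi_m(x)=x^m/m!$, with $0^0=1$. For a square matrix $A$, the matrices $\mathbf{tril}(A)$, $\mathbf{tril}(A,-1)$, and $\mathbf{triu}(A,1)$ are its lower, strictly lower, and strictly upper triangular parts. The diagonal matrix with diagonal $d$ is written $\mathbf{diag}(d)$.

### 2.2 Volumes of ordered tuples

For $\alpha\le\beta$, let

$$\Delta_m(\alpha,\beta)=\{z\in\mathbf R^m:\ \alpha<z_1<\dots<z_m<\beta\}.$$

Permuting the coordinates gives $m!$ disjoint congruent copies of this set, and they fill the cube $(\alpha,\beta)^m$ up to a null set. Therefore

$$\operatorname{vol}\Delta_m(\alpha,\beta)=\pi_m(\beta-\alpha). \tag{1}$$

For $m=0$, the set consists of the empty tuple and has volume $1$.

### 2.3 Related work

Andersen & Chen [1, App. A] derive the closed form by integrating by parts repeatedly and evaluating the boundary terms. The simplest earlier proof that we know is that of Lachal [8, §3], who treats $\kappa_p$ as the covariance of integrated Brownian motion. He expands one factor of the integrand by the binomial theorem, integrates term by term, and inserts the values of $p$ beta integrals. More recently, Paltorp et al. [9] obtained the rank structure of a large class of kernels, including $\kappa_p$, from state-space models. Their generators involve a matrix exponential and a state covariance that is itself an integral.

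With the beta integral quoted, Lachal's calculation takes three lines, and the proof below is about as long. The simplification lies in what has to be known and calculated. Nothing is expanded or integrated, and each term of the formula, with its factorials, is read off from (1). The beta integral is no longer an input, and it comes out as a special case (see appendix A).

The double count itself is classical. Computing the distribution of an order statistic in two ways is the standard link between the incomplete beta function and binomial tails [3, §2.1], and the idea goes back to Bayes [2]. What we add is the observation that the spline kernel takes this form when one argument is continued to negative values, outside the domain of the kernel. We have not seen the kernel formula proved in this way.

The generator form of the Cholesky factor appears in Foreman-Mackey et al. [5] and in [1]. The formula for its inverse is proved in [1] by a determinant calculation followed by block inversion over all partitions. We use two familiar devices instead. One is to regard a semiseparable operator as triangular plus low rank, as in the inversion theory of Gohberg & Kaashoek [6]; see also Eidelman & Gohberg [4]. The other is the identity for a difference of inverses that underlies the Sherman–Morrison–Woodbury formula [7].

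## 3 The spline kernel

We use the terminology of [1].

**Definition 1.** A function $g(s,t)$ is *$p$-semiseparable* if it is a sum of $p$ products of a function of $s$ and a function of $t$ on the region $s\ge t$, and is also such a sum on the region $s<t$.

Let $p\ge1$ be an integer. Set $G_p(s,u)=\pi_{p-1}(s-u)$ for $u<s$, and $G_p(s,u)=0$ otherwise. The spline kernel of order $p$ is

$$\kappa_p(s,t)=\int_0^1G_p(s,u)G_p(t,u)\,du,\qquad s,t\in[0,1].$$

**Theorem 1.** *For every integer $p\ge1$ and all $s,t\in[0,1]$,*

$$\kappa_p(s,t)=\sum_{k=0}^{p-1}\frac{(-1)^k}{(p-1-k)!\,(p+k)!}\,(st)^{p-1-k}\min(s,t)^{2k+1}. \tag{2}$$

*Proof.* By symmetry, take $s\ge t$. Multiplied by $(-1)^{p-1}$, equation (2) reads

$$\int_0^t\pi_{p-1}(u-s)\,\pi_{p-1}(t-u)\,du=\sum_{k=0}^{p-1}\pi_{p-1-k}(-s)\,\pi_{p+k}(t). \tag{3}$$

For fixed $t\ge0$, both sides of (3) are polynomials in $s$, so it suffices to prove (3) for $s<0$. Then, by (1), both sides are the volume of

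$$E=\{z\in\Delta_{2p-1}(s,t):\ z_p>0\}.$$

For the left side, slice $E$ by the value $u\in(0,t)$ of the median $z_p$. The slice is $\Delta_{p-1}(s,u)\times\Delta_{p-1}(u,t)$.

For the right side, split $E$ by the number $p+k$ of positive coordinates, where $0\le k\le p-1$. Up to a null set, the $k$th piece is $\Delta_{p-1-k}(s,0)\times\Delta_{p+k}(0,t)$. □

*Remark.* For $p=2$, three points with a positive median are either one negative and two positive, or all positive. The two volumes are $-st^2/2$ and $t^3/6$. Changing the sign of their sum gives the cubic spline kernel $\kappa_2(s,t)=st^2/2-t^3/6$ for $s\ge t$.

**Corollary 1.** *The kernel $\kappa_p$ is symmetric and $p$-semiseparable.*

*Proof.* Symmetry is clear from the definition. For $k=1,\dots,p$, put

$$f_k(s)=\pi_{p-k}(s),\qquad g_k(t)=(-1)^{k-1}\pi_{p-1+k}(t).$$

By (2), $\kappa_p(s,t)$ equals $\sum_k f_k(s)g_k(t)$ for $s\ge t$ and $\sum_k g_k(s)f_k(t)$ for $s<t$. □

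*Remark.* Fewer than $p$ terms cannot suffice. Choose $p$ distinct points $s_i\in[\frac12,1]$ and $p$ distinct points $t_j\in(0,\frac12]$. The matrix $[\kappa_p(s_i,t_j)]$ equals $[f_k(s_i)]\,[g_k(t_j)]^T$. Each factor is a nonsingular Vandermonde matrix, up to the order of its columns and nonzero row and column scalings, so the product has rank $p$.

The matrix counterpart of definition 1 is the following.

**Definition 2.** For $U,V\in\mathbf R^{n\times p}$, let

$$S(U,V)=\mathbf{tril}(UV^T)+\mathbf{triu}(VU^T,1).$$

A symmetric matrix of this form is called *extended generator representable $p$-semiseparable*, with generators $U$ and $V$.

**Corollary 2.** *If $x_1,\dots,x_n\in[0,1]$ is a monotonic sequence, then the matrix $K$ with entries $K_{ij}=\kappa_p(x_i,x_j)$ is extended generator representable $p$-semiseparable.*

*Proof.* Let $U_{ik}=f_k(x_i)$ and $V_{ik}=g_k(x_i)$, and take $i\ge j$. If the sequence is nondecreasing, then $K_{ij}=(UV^T)_{ij}$, so $K=S(U,V)$. If it is nonincreasing, then $K_{ij}=(VU^T)_{ij}$, so $K=S(V,U)$. □

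## 4 The Cholesky factor and its inverse

This section applies to arbitrary generators. As in [1], the second generator of the Cholesky factor $L$ is $W=L^{-1}V$. Theorem 2 of [1] is the case of the next statement in which $S(U,V)$ is positive semidefinite and $d$ is positive.

**Theorem 2.** *Let $U,V\in\mathbf R^{n\times p}$ and $d\in\mathbf R^n$ be such that $S(U,V)+\mathbf{diag}(d)$ is positive definite. Let $L$ be its lower triangular Cholesky factor, let $c$ be the diagonal of $L$, and put $W=L^{-1}V$ and $Y=L^{-1}U$. Then*

$$L=\mathbf{tril}(UW^T,-1)+\mathbf{diag}(c). \tag{4}$$

*If every $d_k$ is nonzero, then $W^TY-I$ is nonsingular, and*

$$L^{-1}=\mathbf{tril}(YZ^T,-1)+\mathbf{diag}(c)^{-1},\qquad Z=L^{-T}W(W^TY-I)^{-T}. \tag{5}$$

*Proof.* Let $T=L-UW^T$. The matrix

$$TL^T=S(U,V)-UV^T+\mathbf{diag}(d)$$

is upper triangular with diagonal $d$. Hence $T$ is upper triangular with diagonal entries $d_k/c_k$, and (4) follows.

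If every $d_k$ is nonzero, then $T$ is invertible. Define $Z=-T^{-T}W$. Then

$$L^{-1}-T^{-1}=L^{-1}(T-L)T^{-1}=YZ^T. \tag{6}$$

Since $T^{-1}$ is upper triangular, $L^{-1}$ and $YZ^T$ have the same strictly lower triangular part. This gives the expression for $L^{-1}$ in (5).

To identify $Z$, multiply (6) on the left by $W^T$ and rearrange:

$$(W^TY-I)Z^T=W^TL^{-1}. \tag{7}$$

Multiplying (7) on the right by $U$ and subtracting $W^TY-I$ gives $(W^TY-I)(Z^TU-I)=I$. Thus $W^TY-I$ is nonsingular, and (7) is the expression for $Z$ in (5). □

*Remark.* When every $d_k$ is nonzero, the proof also gives $Z$ without inverting a $p\times p$ matrix. Write $u_k^T$, $w_k^T$, and $z_k^T$ for the rows of $U$, $W$, and $Z$. The strictly upper triangular part of $T$ is that of $-UW^T$, so forward substitution in $T^TZ=-W$ reads

$$z_k=\frac{c_k}{d_k}\Big(\sum_{j<k}z_ju_j^T-I\Big)w_k,\qquad k=1,\dots,n.$$

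Keeping a running sum, this takes $O(p^2n)$ operations. We make no claim about its numerical stability, since the representation (5) can itself be ill-conditioned when $d$ is small [10].

## 5 Conclusions

The closed form of the spline kernel follows from measuring one set in two ways, and its $p$ separable terms correspond to the $p$ possible sizes of a majority among $2p-1$ points. For a positive definite matrix $S(U,V)+\mathbf{diag}(d)$ with all $d_k$ nonzero, the generator forms of the Cholesky factor and of its inverse both follow from the fact that $L-UW^T$ is upper triangular and nonsingular.

## A Kernels of mixed order

The proof of theorem 1 does not require the distinguished point to be the middle one. Let $p,q\ge1$ be integers, let $s<0\le t$, and measure the set $\{z\in\Delta_{p+q-1}(s,t): z_p>0\}$. Its slice at $z_p=u$ is $\Delta_{p-1}(s,u)\times\Delta_{q-1}(u,t)$. Up to a null set, its piece with $q+k$ positive coordinates is $\Delta_{p-1-k}(s,0)\times\Delta_{q+k}(0,t)$. Therefore

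$$\int_0^t\pi_{p-1}(u-s)\,\pi_{q-1}(t-u)\,du=\sum_{k=0}^{p-1}\pi_{p-1-k}(-s)\,\pi_{q+k}(t). \tag{8}$$

Both sides are polynomials in $s$, so (8) holds for every real $s$. For $0\le t\le s\le1$, multiplication by $(-1)^{p-1}$ gives

$$\int_0^1G_p(s,u)G_q(t,u)\,du=\sum_{k=0}^{p-1}(-1)^k\,\pi_{p-1-k}(s)\,\pi_{q+k}(t).$$

At $s=0$, only the last term of (8) survives, and we recover the beta integral

$$\int_0^t\pi_{p-1}(u)\,\pi_{q-1}(t-u)\,du=\pi_{p+q-1}(t),$$

which is the fact that the proof in [8] takes as given.
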